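\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Verification of Structured Perfect Bayesian Equilibrium in Infinite Horizon Discounted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an infinite horizon discounted game with finite type and action sets, publicly observed actions, and private types that follow conditionally independent controlled Markov processes. Sinha and Anastasopoulos (2016) showed that every bounded solution of a single-shot fixed-point equation generates a perfect Bayesian equilibrium (PBE) of this game. Their argument passes through a family of finite horizon games with belief-dependent terminal rewards. We give a direct proof of the same theorem under the same assumptions. We write the first-step equation for the reward of an arbitrary deviation with all types known, and average it against the public belief. The Bayes denominator cancels, and the excess $D$ of this reward over the proposed value satisfies $\sup D\le\delta\sup D$, where $\delta<1$ is the discount factor. The proof needs no auxiliary game, no reduction to a Markov decision process and no one-shot deviation principle. A public goods example illustrates the result.
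\end{abstract}

\section{Introduction}

When the agents in a dynamic game hold private information, an action both earns a reward and sends a signal. A perfect Bayesian equilibrium (PBE)~\cite{ft} accounts for this by specifying beliefs along with strategies. The beliefs must be consistent with the strategies, and the strategies must be optimal after every history. Checking optimality is laborious, because a deviation may depend on the entire past and may lead to histories of equilibrium probability zero.

Sinha and Anastasopoulos~\cite{sa} consider infinite horizon discounted games with finite type and action sets, observed actions and conditionally independent Markov types. Building on the common information approach of Nayyar et al.~\cite{nmt}, they study structured PBE (SPBE), in which each agent acts on a public belief and on his current type. Their main result~\cite[Theorem~5]{sa} says that any bounded solution of a single-shot fixed-point equation yields such an equilibrium. Its proof uses four lemmas on finite horizon games with terminal rewards, followed by two limiting arguments. The journal version by Vasal et al.~\cite[Theorem~3]{vsa} also goes through the finite horizon. It notes that the usual contraction arguments do not apply, because the strategy solves a fixed-point equation rather than a maximization.

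A second method appears in Ouyang et al.~\cite{ott} for finite horizon games; see~\cite{tot,ha} for related arguments under other information structures. It has three stages. First, one identifies an agent's conditional belief about the others under an arbitrary strategy of his own. Second, one shows that his type and the public belief form a controlled Markov process. Third, one invokes the theory of Markov decision processes (MDP) to rule out history-dependent deviations. With the discounted theory in the third stage, this method can also be applied to the present model.

A third possibility is the one-shot deviation principle for sequential rationality, due to Hendon et al.~\cite{hjs} and sharpened by Perea~\cite{perea}. To use it here one needs an infinite horizon version, a check of its hypothesis on beliefs, and a separate proof that the solution of the fixed-point equation is the true equilibrium reward.

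\subsection*{Contributions}

We prove~\cite[Theorem~5]{sa} in full from one identity and one inequality. The identity is Bayes' rule with its denominator cleared, a form that stays true at actions of probability zero. We apply it directly to rewards, over a single period. This removes the need to compute a conditional law under a deviation, whether of future play as in~\cite[Lemma~2]{sa} or of the other agents' types as in the MDP method. The inequality is a contraction estimate over the set of \emph{all private histories of all lengths}. Every deviation is a stationary rule on this set, so there is no Markov property to establish and no horizon to truncate. The obstacle noted in~\cite{vsa} matters for \emph{finding} a solution, but it disappears once a solution is given and held fixed.

Both devices are classical. Averaging the state-by-state reward of a fixed plan, so that the Bayes denominator cancels, goes back at least to Smallwood and Sondik~\cite{ss} in partially observed control. The contraction estimate is that of discounted dynamic programming, as in Blackwell~\cite{blackwell}. The model, the construction and the theorem are those of~\cite{sa}. What we add is the observation that these two devices give the whole proof. No result from the cited works is assumed.

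Section~\ref{secmodel} describes the game. Section~\ref{secih} defines the equilibrium and the fixed-point equation, and then proves the theorem. Section~\ref{secexample} applies it to a public goods game.

\section{Model for the Dynamic Game}\label{secmodel}

Each agent $i\in\mN=\{1,\dots,N\}$ has a finite type set $\mX^i$ and a finite action set $\mA^i$. At time $t\ge1$ he privately observes his type $x_t^i$. The agents then act simultaneously, and the action profile $a_t$ becomes public. Initial types are independent with laws $Q_0^i$. Given the whole past, the next type profile has law $\prod_i Q^i(x_{t+1}^i\mid x_t^i,a_t)$. Agent $i$ earns $R^i(x_t,a_t)$ at time $t$, and rewards are discounted by $\delta\in[0,1)$.

The public history is $h_t^c=a_{1:t-1}$, the private history of agent $i$ is $h_t^i=(x_{1:t}^i,a_{1:t-1})$, and the overall history is $(x_{1:t},a_{1:t-1})$. Write $\Delta(S)$ for the set of distributions on $S$. A strategy $\beta^i$ assigns an element $\beta^i(\cdot\mid h_t^i)$ of $\Delta(\mA^i)$ to every private history. The superscript $-i$ denotes the profile of the other agents or, on distributions and kernels, the product over $j\ne i$.

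A public belief is a vector $\pi=(\pi^j)_{j\in\mN}$ with $\pi^j\in\Delta(\mX^j)$. Suppose that agent $j$ is expected to follow the rule $\gamma^j:\mX^j\to\Delta(\mA^j)$ and that the profile $a$ is observed. Put $p^j=\sum_z\pi^j(z)\gamma^j(a^j\mid z)$ and
\begin{equation}\label{eqL}
L^j(z)=\begin{cases}
\gamma^j(a^j\mid z)/p^j&\text{if }p^j>0,\\
1&\text{if }p^j=0.
\end{cases}
\end{equation}
The belief update of~\cite{sa} is $\pi'=F(\pi,\gamma,a)$, where
\begin{equation}\label{eqF}
\pi^{\prime j}(z')=\sum_z\pi^j(z)L^j(z)Q^j(z'\mid z,a).
\end{equation}
Clearing the denominator gives
\begin{equation}\label{eqbayes}
\sum_z\pi^j(z)\gamma^j(a^j\mid z)Q^j(z'\mid z,a)=p^j\,\pi^{\prime j}(z').
\end{equation}
This holds for every $a$, since both sides vanish when $p^j=0$.

\section{SPBE in Infinite Horizon}\label{secih}

\subsection{Perfect Bayesian Equilibrium}

A belief system assigns to each private history $h_t^i$ a distribution on the overall histories that agree with it. Fix a belief system and a strategy profile $\beta^\star$. The reward-to-go of a strategy $\beta^i$ is
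\begin{equation}\label{eqW}
W^{i,\beta^i}(h_t^i)=\mE^{\beta^i,\beta^{-i,\star}}
\Big[\sum_{n=t}^\infty\delta^{n-t}R^i(X_n,A_n)\Bigm| h_t^i\Big].
\end{equation}
Here, as usual, the overall history is drawn from the belief at $h_t^i$, and play continues from it according to $(\beta^i,\beta^{-i,\star})$ and the kernels $Q^j$. Thus~\eqref{eqW} is defined at every private history, whatever its probability.

The profile and the belief system form a PBE if they are \emph{sequentially rational}, that is,
\begin{equation}\label{eqSR}
W^{i,\beta^{i,\star}}(h_t^i)\ge W^{i,\beta^i}(h_t^i)
\quad\text{for all } i,\ \beta^i,\ t,\ h_t^i,
\end{equation}
and \emph{consistent}. The consistency conditions are those of~\cite[Sec.~8.2.3]{ft}. As types change over time, we state them for type paths.
\begin{itemize}
\item[(C1)] Beliefs are common and independent. The belief of agent $i$ about $x_{1:t}^{-i}$ is $\prod_{j\ne i}\nu^j[h_t^c](x_{1:t}^j)$, where $\nu^j$ does not depend on $i$ and equals $Q_0^j$ at time $1$.
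\item[(C2)] The revision of the belief about $x_{1:t}^j$ depends on $a_t$ only through $a_t^j$. It follows Bayes' rule whenever $a_t^j$ has positive probability under $\nu^j[h_t^c]$ and $\beta^{j,\star}$, even if $h_t^c$ is off the equilibrium path. The new type is then appended according to $Q^j$.
\end{itemize}

\subsection{Fixed Point Equation and Forward Recursion}

Let $\theta$ map each public belief $\pi$ to a profile of rules $\gamma=\theta[\pi]$. For an agent $i$, a type $x\in\mX^i$ and a mixed action $\sigma\in\Delta(\mA^i)$, let $\mE_{\pi,x}^\sigma$ denote the one-stage expectation under
\begin{multline}\label{eqstage}
(Y,A,X')\sim\pi^{-i}(y)\,\sigma(a^i)\\
\times\gamma^{-i}(a^{-i}\mid y)\,Q^i(x'\mid x,a).
\end{multline}
Here $Y$ is the current type profile of the others and $X'$ is the next type of agent $i$.

The fixed-point equation of~\cite{sa} has as unknowns $\theta$ and real functions $V^i(\pi,x)$. It requires, for all $i$, $\pi$ and $x$,
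\begin{multline}\label{eqfp}
V^i(\pi,x)=\max_{\sigma\in\Delta(\mA^i)}\mE_{\pi,x}^\sigma\big[R^i(x,Y,A)\\
+\delta V^i\big(F(\pi,\theta[\pi],A),X'\big)\big],
\end{multline}
\emph{with the maximum attained at} $\sigma=\theta^i[\pi](\cdot\mid x)$. The belief update in~\eqref{eqfp} uses $\theta[\pi]$ for every choice of $\sigma$.

Given $\theta$, start from $\mu^\star[h_1^c]=(Q_0^j)_{j\in\mN}$ and define, at all histories,
\begin{subequations}\label{eqforward}
\begin{align}
\mu^\star[h_t^c,a_t]&=F\big(\mu^\star[h_t^c],\theta[\mu^\star[h_t^c]],a_t\big),\label{eqmu}\\
\beta^{i,\star}(\cdot\mid h_t^i)&=\theta^i[\mu^\star[h_t^c]](\cdot\mid x_t^i).
\end{align}
\end{subequations}

The belief $\mu^\star$ concerns current types. To extend it to type paths, omit the summation in~\eqref{eqF}. That is, set $\nu^j[h_1^c]=Q_0^j$ and
\begin{multline}\label{eqnu}
\nu^j[h_t^c,a_t](x_{1:t+1}^j)\\
=\nu^j[h_t^c](x_{1:t}^j)\,L^j(x_t^j)\,Q^j(x_{t+1}^j\mid x_t^j,a_t),
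\end{multline}
with $L^j$ computed from $\pi=\mu^\star[h_t^c]$, $\gamma=\theta[\pi]$ and $a=a_t$. Summing~\eqref{eqnu} over $x_{1:t}^j$ gives back~\eqref{eqF}. So, inductively, $\nu^j[h_t^c]$ is a probability distribution whose last marginal is $\mu^{j,\star}[h_t^c]$. By the belief system $\mu^\star$ we mean the one formed from these $\nu^j$ as in (C1).

\subsection{Equilibrium Result}\label{secproof}

Fix an agent $i$ and an arbitrary strategy $\beta^i$, and write $W=W^{i,\beta^i}$. For a private history $h=h_t^i$ of any length, abbreviate
\[
x=x_t^i,\quad\pi=\mu^\star[h_t^c],\quad\gamma=\theta[\pi],\quad\sigma=\beta^i(\cdot\mid h).
\]
The successors of $h$ are the histories $h'=(h,a,x')$. By~\eqref{eqmu}, the public belief at $h'$ is $\pi'=F(\pi,\gamma,a)$.

\begin{lemma}\label{lemrec}
For any $\theta$, with $(\beta^\star,\mu^\star)$ given by~\eqref{eqforward}, and for every private history $h$,
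\begin{equation}\label{eqrec}
W(h)=\mE_{\pi,x}^\sigma\big[R^i(x,Y,A)+\delta W(h,A,X')\big].
\end{equation}
\end{lemma}

\begin{proof}
Consider the expected discounted reward of agent $i$ under $(\beta^i,\beta^{-i,\star})$ from a given overall history. The strategies, kernels and rewards from time $t$ on do not involve $x_{1:t-1}^{-i}$. So this reward is a function $U(h,y)$ of $h$ and $y=x_t^{-i}$, and
\[
W(h)=\sum_y\pi^{-i}(y)U(h,y).
\]
Separating the first period gives
\begin{multline*}
U(h,y)=\sum_{a,x'}\sigma(a^i)\gamma^{-i}(a^{-i}\mid y)Q^i(x'\mid x,a)\\
\times\Big[R^i(x,y,a)+\delta\sum_{y'}Q^{-i}(y'\mid y,a)U(h',y')\Big].
\end{multline*}
Multiply by $\pi^{-i}(y)$ and sum over $y$. The product of~\eqref{eqbayes} over $j\ne i$ reads
\begin{multline*}
\sum_y\pi^{-i}(y)\gamma^{-i}(a^{-i}\mid y)\,Q^{-i}(y'\mid y,a)\\
=\sum_y\pi^{-i}(y)\gamma^{-i}(a^{-i}\mid y)\,\pi^{\prime\,-i}(y').
\end{multline*}
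The remaining factors $\sigma$, $Q^i$ and $U(h',y')$ do not involve $y$, so we may replace $Q^{-i}(y'\mid y,a)$ by $\pi^{\prime\,-i}(y')$. The sum over $y'$ then equals $W(h')$, and we obtain~\eqref{eqrec}.
\end{proof}

\begin{theorem}[{\cite[Theorem~5]{sa}}]\label{thmain}
In the game of Section~\ref{secmodel}, let $(V,\theta)$ solve the fixed-point equation~\eqref{eqfp}, with every $V^i$ bounded. Then the pair $(\beta^\star,\mu^\star)$ of~\eqref{eqforward} is a PBE. More precisely, it is consistent, and for all $i$, $\beta^i$, $t$ and $h_t^i$,
\begin{equation}\label{eqmain}
W^{i,\beta^i}(h_t^i)\le V^i(\mu^\star[h_t^c],x_t^i)=W^{i,\beta^{i,\star}}(h_t^i).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Part 1 (sequential rationality).} Put $D(h)=W(h)-V^i(\pi,x)$. This function is bounded on the set of all private histories of agent $i$, because $V^i$ is bounded and $|W|\le\max|R^i|/(1-\delta)$. The mixed action $\sigma=\beta^i(\cdot\mid h)$ is feasible in~\eqref{eqfp}, so subtracting~\eqref{eqfp} from~\eqref{eqrec} gives
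\begin{equation}\label{eqD}
D(h)\le\delta\,\mE_{\pi,x}^\sigma\big[D(h,A,X')\big]\quad\text{for every }h.
\end{equation}
Hence $\sup D\le\delta\sup D$, and so $D\le0$. If $\beta^i=\beta^{i,\star}$, then $\sigma$ attains the maximum in~\eqref{eqfp}, and~\eqref{eqD} is an equality. The same argument then applies to $-D$ and gives $D=0$. This proves~\eqref{eqmain}, and with it~\eqref{eqSR}.

\emph{Part 2 (consistency).} Condition (C1) holds by definition. In~\eqref{eqnu}, the revised belief about $x_{1:t}^j$ is $\nu^j[h_t^c](x_{1:t}^j)L^j(x_t^j)$. By~\eqref{eqL}, it depends on $a_t$ only through $a_t^j$, and it is the Bayes posterior whenever the probability $p^j$ of $a_t^j$ is positive. The last factor in~\eqref{eqnu} appends the new type. This is (C2).
\end{proof}

\paragraph*{Remark} The proof uses~\eqref{eqfp} only at the beliefs $\mu^\star[h_t^c]$. It therefore suffices to have a bounded solution on a set of beliefs that contains the prior and is closed under $\pi\mapsto F(\pi,\theta[\pi],a)$ for every $a$. No continuity or measurability of $V$ or $\theta$ is needed, since the set of histories is countable.

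\section{A Concrete Example}\label{secexample}

We take the two-agent public goods game that is solved numerically in~\cite{sa}, and exhibit an exact SPBE for a restricted range of parameters. Each agent has a fixed private cost, either $x^L\in(0,1)$ or $x^H>1$. An agent who contributes ($a^i=1$) earns $1-x^i$, and one who abstains ($a^i=0$) earns $a^{-i}$. Let $k=1-x^L$, and let $q_j$ be the public probability that agent $j$ has the low cost. Assume that $\delta\le k$ and that the prior has $q_1\ge k$. For the costs used in~\cite{sa}, $k=0.8$.

Define $\theta$ on the beliefs with $q_1=0$ or $q_1\ge k$ as follows. High-cost types always abstain. If $q_1\ge k$, the low-cost type of agent~1 contributes and that of agent~2 abstains. If $q_1=0$, the low-cost type of agent~2 contributes, and that of agent~1 contributes exactly when $q_2<k$.

Under $F$, a belief $q_j\in\{0,1\}$ never moves. If $k\le q_1<1$, the next belief is $(a^1,q_2)$. If $q_1=0$ and $0<q_2<1$, it is $(0,a^2)$. So our set of beliefs is closed under updating. Put
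\[
f(q)=(1-\delta)\max\{k,q\}+\delta\big(q+(1-q)k\big),
\]
so that $f(0)=k$, $f(1)=1$ and $f\le1$. Define $(1-\delta)V^i$ by the following table.
\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{\text{agent 1}}&\multicolumn{2}{c}{\text{agent 2}}\\
&x^L&x^H&x^L&x^H\\\hline
q_1=0&f(q_2)&q_2&k&0\\
k\le q_1<1&k&\delta q_2&f(q_1)&q_1\\
q_1=1&k&0&1&1
\end{array}
\]
Under $\theta$, each entry equals $1-\delta$ times the expected stage reward plus $\delta$ times the expected next entry. It remains to check that $\theta$ attains the maximum in~\eqref{eqfp}.

For agent~2, and for agent~1 in the first and last rows, the continuation value does not depend on the agent's own action, and $\theta$ maximizes the expected stage reward. In the middle row, the action of agent~1 signals his cost. With the low cost he obtains $k$ by contributing and $\delta f(q_2)\le\delta\le k$ by abstaining. With the high cost he obtains $\delta q_2\ge0$ by abstaining and $(1-\delta)(1-x^H)<0$ by contributing. Thus~\eqref{eqfp} holds on our set of beliefs. By Theorem~\ref{thmain} and the remark following it, $\theta$ generates an SPBE.

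\section{Conclusion}

For discounted games with finite type and action sets, observed actions and conditionally independent Markov types, we have given a direct proof that a bounded solution of the fixed-point equation of~\cite{sa} generates a PBE. The reward-to-go of any deviation obeys a one-stage recursion with the same expectation as the fixed-point equation, and subtracting the two gives the result. Like the original theorem, this is a verification statement. Whether a bounded solution exists for a given game is a separate question, which the argument does not address.

\end{document}
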